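# Fine-Tuning Reverses the Hierarchy: Prerequisites and Causal Representations of Language Model Capabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Component Analysis (HCA) recovers a causal order of latent capabilities from the benchmark scores of fine-tuned language models. The order is read as running from foundational skills to the skills built on them. We ask whether fine-tuning can generate such a hierarchy, and which way its arrows would point. Under KL-regularized reward maximization, the population has a linearly mixed hierarchy if and only if the task rewards of the base models obey a common linear structural causal model. The two graphs point in opposite directions. Under a mild variation condition, this reversal holds for every hierarchy, however nonlinear the mixing. In the linear regime, optimization also removes most of the ambiguity that is unavoidable in general causal representation learning. We determine what remains for every graph, and show that four base models identify all factors of a generic complete graph on $d\ge3$ nodes. With $K$ base models, the mechanism imposes equality constraints on the data exactly when $(d-2)(K-2)>2$. The published leaderboard analysis has $d=3$ and $K=4$, and its four fitted models are reproduced exactly by prerequisites that run against the reported order.

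## 1 Introduction

Public leaderboards list thousands of language models fine-tuned from a few base models. Jin, Syrgkanis, Kakade and Zhang [JSKZ25] treat each base model as a domain and fit a linear structural causal model (SCM) on latent capabilities. Their algorithm, HCA, finds the order general problem solving → instruction following → mathematical reasoning. They interpret it as a chain of prerequisites: for instance, a correct math answer must also be correctly formatted.

This interpretation joins two different objects. (i) **Prerequisites** describe how one model produces one answer. (ii) **The recovered hierarchy** describes how scores vary over a population of models. That population is produced by optimization, but its SCM is postulated and not derived. We therefore ask:

> *Can fine-tuning generate a latent hierarchy, and if so, do its arrows follow the prerequisites?*

A small example shows what to expect. Suppose base model $k$ formats an answer correctly with probability $p_k$, and then gets it right with a shared probability $q$. Rewarding formatting does nothing for the accuracy of formatted answers. Rewarding correct answers improves both accuracy and formatting. So the math skill responds to one training signal and its prerequisite responds to two. Across a population, math is the root.

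We develop this observation under two hypotheses.

1. **Reciprocity:** fine-tuning optimizes a weighted sum of task scores, so the scores are the gradient of a convex function of the weights.
2. **Shared prerequisites:** tasks depend on each other through a directed acyclic graph (DAG), and base models differ in how easily each skill is trained.

Under the first hypothesis, the second is *equivalent* to the existence of a linearly mixed hierarchy, with the order reversed (Theorems 1–3). It also yields stronger identifiability than is possible in the general model of [JSKZ25, JS24, CLW25]. There, the guarantees use $K\ge d$ domains, and on a complete graph each factor remains mixed with all its ancestors. Here four domains remove all the mixing (Theorem 5), and Theorem 4 treats arbitrary graphs.

Section 2 states the hypotheses. Section 3 gives the results, and Section 4 applies them to the published models. Appendix A discusses earlier work and Appendix B contains the proofs.

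### 1.1 Notation

There are $d$ tasks and $K$ base models. A *recipe* $w\in\mathbb R^d$ lists the weight placed on each task. Fine-tuning base model $k$ with recipe $w$ gives task scores $u=u_k(w)\in\mathbb R^d$. We observe benchmark scores $x=Gu$, where $G$ has full column rank and pseudoinverse $G^+$. Within each domain, the coordinates of $w$ are independent, and they play the role of the source variables.

A triangular matrix is *unit* if its diagonal entries are 1. The reverse of a DAG $\mathcal P$ is $\mathcal P^{\rm op}$. A *bridge* is an edge that lies on no cycle of the underlying undirected graph.

## 2 The Reciprocity Hypothesis

**Hypothesis 1.** For each $k$, we have $u_k=\nabla\Psi_k$ for a smooth function $\Psi_k$ on $\mathbb R^d$ with positive definite Hessian $C_k(w)$.

We call $C_k(w)$ the *transfer matrix*. Its $(i,j)$ entry is the effect on task $i$ of training on task $j$, and it is symmetric. Three models of fine-tuning satisfy the hypothesis.

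**(a) KL-regularized reward maximization.** Let $p_k$ be the distribution of responses $y$, and let $r(y)\in\mathbb R^d$ be the task rewards. Assume that $r$ has all exponential moments and a nonsingular covariance. The maximizer of $\mathbb E_p\langle w,r\rangle-\mathrm{KL}(p\|p_k)$ is proportional to $p_ke^{\langle w,r\rangle}$. So $u=\mathbb E\,r$ is the gradient of $\Psi_k(w)=\log\mathbb E_{p_k}e^{\langle w,r\rangle}$, and $C_k(w)$ is the reward covariance of the tuned model.

**(b) A gradient step in a linearized network.** Let $Q_k$ be the Jacobian of the scores in the parameters, with full row rank. A step on $\langle w,u\rangle$ changes the scores by $Q_kQ_k^\top w$.

**(c) Gradient flow in a modular network.** This is described next.

### 2.1 Shared Prerequisites

Let $\mathcal P$ be a DAG on the tasks, with weights $A_{ij}\ne0$ exactly when $j\to i$. We then call $j$ a *prerequisite* of $i$.

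**Hypothesis 2.** There is one such matrix $A$, and there are functions with $\psi_{k,j}''>0$, such that
$$\Psi_k(w)=\sum_j\psi_{k,j}(\lambda_j),\qquad \lambda=A^\top\lambda+w.\tag{1}$$

In (a), this holds if $r=Ar+\eta$ with independent noises $\eta_j$ whose laws may depend on $k$. Indeed, $\langle w,r\rangle=\langle\lambda,\eta\rangle$.

In (c), the scores are $u=Au+g(\theta)$, where $g_j$ is an arbitrary smooth module with its own parameters $\theta_j$. We run gradient flow on $\langle w,u\rangle=\sum_j\lambda_jg_j(\theta_j)$ for unit time. Module $j$ then follows its own gradient flow for time $\lambda_j$. If these flows are complete and start at noncritical points, (1) holds with $\psi_{k,j}'$ equal to the learning curve of module $j$.

Define the *skills* $s=(I-A)u$, which are the task scores net of their prerequisites. Define the *plasticities* $D_{k,j}=\psi_{k,j}''(\lambda_j)$, and collect them in a diagonal matrix $D_k$. With $W=I-A^\top$, differentiating (1) gives
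$$s_j=\psi_{k,j}'(\lambda_j),\qquad C_k=W^{-\top}D_kW^{-1}.\tag{2}$$

## 3 Learning Hierarchies from Fine-Tuned Models

Number the tasks in the order under consideration. Each map $u_k$ is a diffeomorphism onto an open set. We write $C_k[u]$ for the transfer matrix at the recipe that yields the score $u$.

**Definition 1.** A *linear hierarchy* is an invertible matrix $H$ such that $HC_k(w)$ is lower triangular for all $k$ and $w$. Let $O$ be a nonempty open set of scores attained from every base model. A *hierarchy on $O$* is a smooth map $h:O\to\mathbb R^d$ with invertible Jacobian $\partial h$ such that $\partial h(u)C_k[u]$ is lower triangular for all $k$ and $u\in O$.

These products are the Jacobians of the factors $z=Hu$ or $z=h(u)$ with respect to $w$. So both definitions say that $z_i$ responds only to $w_1,\dots,w_i$. This is the reduced form of an SCM in which $w_i$ is the source of $z_i$.

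Given a covariance matrix of a vector $r$, its *backward regressions* are the linear regressions of each $r_i$ on $r_{i+1},\dots,r_d$.

**Theorem 1 (Duality).** *Assume Hypothesis 1.*

1. *A hierarchy on $O$ exists if and only if, at each $u\in O$, the matrices $C_k[u]$ have the same backward regression coefficients.*
2. *A linear hierarchy exists if and only if Hypothesis 2 holds with $A$ strictly **upper** triangular. In case (a), this means that $r=Ar+\eta$ with independent noises in every base model. The factors are then exactly $z=Ns$, with $N$ invertible and lower triangular.*

Thus the factor $z_i$ depends on *earlier* factors, while the reward $r_i$ depends on *later* rewards. The next theorem shows that no other choice of factors restores the direction.

**Theorem 2 (Reversal).** *Assume Hypothesis 2. The skills obey the following SCM on $\mathcal P^{\rm op}$:*
$$s_j=\psi_{k,j}'\Big(w_j+\sum_{i:\,j\to i}A_{ij}\,(\psi_{k,i}')^{-1}(s_i)\Big).\tag{3}$$
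*They form a linear hierarchy in every topological order of $\mathcal P^{\rm op}$. Conversely:*

1. *Suppose that, for each edge $j\to i$, the ratio $D_{k,i}/D_{k,j}$ is not constant in $(k,w)$. Then every linear hierarchy places each task before all its prerequisites.*
2. *Suppose that, for each edge, this ratio differs between two base models at some common score in $O$. Then the same holds for every hierarchy on $O$.*

In case (a), the first condition is automatic if some base model has at most one Gaussian noise. Neither theorem requires small recipes.

### 3.1 What HCA Returns

HCA assumes a linear model, so from now on each $\Psi_k$ is quadratic and $C_k$ is constant. This is exact in case (b) and for Gaussian rewards. In general it is the first-order approximation for small recipes.

Write $w-\mathbb Ew=\Lambda_k\epsilon$, where $\Lambda_k$ is diagonal and invertible, and $\epsilon$ has independent non-Gaussian coordinates of unit variance. Independent component analysis identifies
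$$M_k=\Lambda_k^{-1}C_k^{-1}G^+$$
up to the order and signs of its rows [Com94].

A *fit* consists of an order of the sources for each base model, shared factors $z=Hu$ with $H$ invertible, and invertible lower triangular matrices $\hat B_k$. In the order chosen for $k$, put $J=\hat B_kHC_k\Lambda_k$, with rows $J_i$. The inexactness of the fit in domain $k$ is
$$\alpha_k=\frac1d\sum_i\Big(1-\frac{J_{ii}^2}{\|J_i\|^2}\Big).$$
The maximum inexactness coefficient (MIC) of [JSKZ25] is $\max_k\alpha_k$. We call a fit *exact* if its MIC is zero. Suitable $\hat B_k$ exist precisely when each $HC_k$ is lower triangular in its order. HCA finds an exact fit when there is one [JSKZ25, App. C.2].

A fit may use different orders in different base models. One might also hope that letting the prerequisite weights vary would restore their direction. The next result covers both possibilities.

**Theorem 3.** *Fix $\mathcal P$ and $K\ge2$, and let $C_k=(I-A_k)^{-1}D_k(I-A_k)^{-\top}$. Declare any subset of the edge weights and plasticities to be varying, and let the rest be shared. Draw the varying parameters of all base models from a joint density. Almost surely:*

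1. *An exact fit exists if and only if no edge weight varies.*
2. *Every exact fit uses the same order in all base models.*
3. *If no edge weight varies and each edge has an endpoint with varying plasticity, the orders of the exact fits are precisely the topological orders of $\mathcal P^{\rm op}$.*

Inexact fits have a similar meaning. Let $r$ have covariance $C_k$. Let $\rho_t$ be the largest canonical correlation between $((Hr)_1,\dots,(Hr)_t)$ and $(r_{t+1},\dots,r_d)$. It vanishes exactly when the first vector spans the residuals of $r_1,\dots,r_t$ regressed on the later rewards.

**Proposition 1.** *Let $\kappa$ be the condition number of $\Lambda_kC_k\Lambda_k$. Every fit satisfies*
$$\frac{\max_{t<d}\rho_t^2}{\kappa d}\ \le\ \inf_{\hat B_k}\alpha_k\ \le\ \kappa\max_{t<d}\rho_t^2 .$$

Up to conditioning and a factor of $d$, the MIC therefore measures the invariance of the *backward* regressions.

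### 3.2 Identifying the Skills

Assume Hypothesis 2, with the sources matched across base models, as Theorem 3 permits. Let $t_k$ be the vector of inverse plasticities, and let $H_s=(I-A)G^+$ be the map from benchmarks to skills. By (2),
$$M_k=\Lambda_k^{-1}\,W\operatorname{diag}(t_k)\,H_s.\tag{4}$$
If the $t_k$ span $\mathbb R^d$, this is a node-level non-degenerate model in the sense of [JS24], with graph $\mathcal P^{\rm op}$. In their general class, a factor can be mixed with any parent that also points to all its children. The form (4) is much more rigid.

An *explanation* is any tuple $(\Lambda_k',W',t_k',H')$ of the form (4), on any DAG, that gives the same matrices $M_k$. Its skills are $s'=H'x$.

**Theorem 4 (The remaining ambiguity).** *Let $\mathcal P$ have $m$ edges and let $K\ge\max(d,m+2)$. Assume that $A_{li}+A_{lj}A_{ji}\ne0$ for every triangle $i\to j\to l$, $i\to l$. For almost all plasticities, every explanation whose vectors $t_k'$ span $\mathbb R^d$ has the graph $\mathcal P$. After rescaling, its skills satisfy*
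$$s_j'=s_j\quad\text{if $j$ has a prerequisite},\qquad s_j'=s_j+\sum_{l:\ j\to l\text{ is a bridge}}\nu_{jl}\,s_l\quad\text{otherwise}.$$
*All sufficiently small coefficients $\nu_{jl}$ occur.*

In particular, a graph without bridges leaves no mixing at all. For the complete graph, which is the one HCA fits, a constant number of base models suffices.

**Theorem 5 (Four base models).** *Let $\mathcal P$ be complete, $d\ge3$ and $K\ge4$. For almost all weights and plasticities, every explanation has the true skills up to scale. They can be computed from any exact fit by solving linear systems. For $d=3$, three base models do not suffice.*

### 3.3 Testing Reciprocity

Consider $K$ linear SCMs with a common order. Write their centered reduced forms as $z=U_k\tilde w$, where $U_k$ is unit lower triangular and $\tilde w$ has independent coordinates. By Theorem 1, those produced by Hypothesis 1 with source $i$ attached to task $i$ have the form
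$$U_k=N\,D_kTD_k^{-1}.\tag{5}$$
Here $N$ and $T=W^{-1}$ are unit lower triangular and $D_k$ is positive diagonal. To see this, note that $s=D_kTw$ after centering. Put $\tilde w=D_kw$, and rescale the tasks to make $N$ unit.

Conversely, (5) is always realized by case (a). Take $r=T^\top\eta$ with $\eta\sim\mathcal N(0,D_k)$, recipes $w=D_k^{-1}\tilde w$, and factors $z=NT^{-\top}u$.

**Theorem 6.** *Let $d,K\ge2$. The tuples $(U_1,\dots,U_K)$ of the form (5) have measure zero if $(d-2)(K-2)>2$. Otherwise they contain a nonempty open set. If $d=2$ or $K=2$, every tuple has this form.*

For $d=3$, let $a_k,b_k,c_k$ be the $(2,1),(3,2),(3,1)$ entries of $U_k$, and let $a_0,b_0,c_0$ be those of $N$. If $T_{21}T_{32}\neq0$, put $\gamma=T_{31}/(T_{21}T_{32})$. Multiplying out (5) gives
$$\begin{aligned}c_k&=c_0+b_0(a_k-a_0)+\gamma(a_k-a_0)(b_k-b_0)\\&=\gamma\,a_kb_k+(1-\gamma)b_0\,a_k-\gamma a_0\,b_k+\text{const}.\end{aligned}\tag{6}$$
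Conversely, (6) yields (5) if the $a_k-a_0$ share a strict sign and the $b_k-b_0$ share a strict sign.

## 4 Results for the Published Leaderboard Models

Section 4.1 of [JSKZ25] reports four SCMs on three factors. The factors $z_1,z_2,z_3$ are interpreted as general capability, instruction following and mathematical reasoning. We take the printed edge weights at face value. The entry $c_k$ is the weight of $z_1\to z_3$ plus $a_kb_k$.

| Base model | $a_k$ | $b_k$ | $z_1\to z_3$ | $c_k$ | $a_k-a_0$ | $b_k-b_0$ |
|---|---|---|---|---|---|---|
| Llama-3-8B | 2.76 | 0.27 | 0.06 | 0.8052 | 1.4831 | 0.0184 |
| Llama-3.1-8B | 1.52 | 0.31 | 0.00 | 0.4712 | 0.2431 | 0.0584 |
| Qwen2.5-7B | 2.00 | 0.59 | −0.20 | 0.9800 | 0.7231 | 0.3384 |
| Qwen2.5-14B | 1.70 | 0.54 | −0.22 | 0.6980 | 0.4231 | 0.2884 |

The four vectors $(1,a_k,b_k,a_kb_k)$ are linearly independent. Solving (6) gives, to four decimals,
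$$\gamma=1.6835,\qquad a_0=1.2769,\qquad b_0=0.2516,\qquad c_0=0.3862.$$
The last two columns of the table are positive. The construction of Section 3.3, with $T_{21}=T_{32}=1$, therefore proves the following.

**Proposition 2.** *Up to centering, the four published SCMs are exactly the population laws of KL-regularized fine-tuning with rewards*
$$r_3=\eta_3,\qquad r_2=r_3+\eta_2,\qquad r_1=r_2+(\gamma-1)r_3+\eta_1.$$
*The noises are independent Gaussians with variances $1$, $a_k-a_0$ and $(a_k-a_0)(b_k-b_0)$ for $\eta_1,\eta_2,\eta_3$. The source of $z_i$ is a multiple of the weight on task $i$.*

In this model, the task that drives the math factor is a prerequisite of both other tasks. The stronger edge $z_2\to z_3$ for Qwen comes entirely from plasticity, since the prerequisite weights are the same in all four base models.

This shows that the fitted SCMs do not establish the prerequisite interpretation. It does not show that the leaderboard was generated this way. The tasks here are latent combinations of the benchmarks, and the solution is sensitive to errors in the weights. With $d=3$ and $K=4$ there is also no equality left to test. The five SCMs that [JSKZ25] report for an older leaderboard do not satisfy (6) at face value, but no standard errors are given with which to judge the discrepancy.

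## 5 Discussions

**For post-training evaluation:** under reciprocity, training on task $i$ helps task $j$ exactly as much, to first order, as training on $j$ helps $i$. So the observation that instruction tuning raises math scores does not by itself orient the edge.

**For model developers:** the hierarchy is a correct causal description of training. In (3), raising the weight of a task changes its own skill and the skills it relies on. The root of the hierarchy is thus a skill that only its own task trains, and the foundational skills are the sinks.

**For model evaluators:** Theorem 1 gives a check that needs no fine-tuning. Score individual responses of each base model on all tasks, and see in which direction the regressions are invariant. At the population level, a fifth base model makes (6) testable.

The conclusions depend on Hypothesis 1 and on independent task weights. Reciprocity can fail in long training runs, and [SR26] report asymmetric transfer between instruction-tuning tasks. Our statements about HCA concern exact population quantities in the linear regime. We do not treat sampling error.

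# Appendices

## A Related Work

**Causal representation learning.** Mixing with surrounding parents was introduced in [VAS+23] and shown to be unavoidable for general linear environments in [JS24]. The assumptions on the sources were relaxed in [CLW25]. Theorems 4 and 5 obtain more by using the constraint that optimization imposes. The closest identification result is [XPMH26], which recovers dependent components that are rescaled across domains. It assumes one latent law in all domains, and its sufficient condition uses $\binom{d+3}{4}$ domains. Our skills are also rescaled variables, but the law and variances of the recipe may change freely between domains.

**Optimization and reversed influence.** The recursion for $\lambda$ in (1) is backpropagation. Cases (a) and (b) are standard [KPB22, JGH18]. The linear response $Cw$ is Lande's equation in quantitative genetics [Lan79], and [Mor14] propagates selection gradients backward through a path diagram of traits. In decision theory, the mechanism of a decision is known to depend on downstream mechanisms [KM03, KKF+23]. Causal discovery under evolutionary selection is studied in [DTSZ26]. So the backward flow itself is familiar. To our knowledge, the equivalence with a shared latent hierarchy and its consequences for identification are new.

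**Tools.** Orienting edges by regression invariance is the approach of [GSKZ17], and the case of one base model in Theorem 2 parallels [SHHK06]. Theorem 1(2) is related to affine dual foliations of exponential families [BB83]. The dimension count in Theorem 4 follows an idea of [Son02].

## B Proofs of the Theoretical Guarantees

### B.1 Duality

By Cholesky factorization in reverse order, every positive definite $C$ is uniquely $W^{-\top}DW^{-1}$ with $W$ unit lower triangular and $D$ positive diagonal. Call this $W$ the *factor* of $C$. If $C=\operatorname{Cov}(r)$, the coordinates of $W^\top r$ are the backward regression residuals. So the factor records the backward regression coefficients.

**Lemma 1.** *Let $C$ have factor $W$, and let $H$ be invertible. Then $HC$ is lower triangular if and only if $H=NW^\top$ with $N$ lower triangular. In that case $H$ determines $W$.*

*Proof.* We have $HC=(HW^{-\top})(DW^{-1})$, and the second matrix is invertible and lower triangular. This gives the equivalence. If $NW^\top=N'W'^\top$, then $N'^{-1}N=W'^\top W^{-\top}$ is both lower triangular and unit upper triangular. Hence it is the identity. ∎

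*Proof of Theorem 1.* (1) Necessity is Lemma 1 with $H=\partial h(u)$. For sufficiency, take $h=u_1^{-1}$, and let $W$ be the common factor at $u$. Then
$$\partial h(u)\,C_k[u]=C_1[u]^{-1}C_k[u]=WD_1^{-1}D_kW^{-1},$$
which is lower triangular.

(2) Given a linear hierarchy, Lemma 1 shows that all $C_k(w)$ have the same factor $W$. The function $\lambda\mapsto\Psi_k(W\lambda)$ has Hessian $W^\top C_kW$, which is diagonal everywhere. It is therefore a sum of functions of single coordinates. This is (1) with $A=I-W^\top$. The converse, and the description of all linear hierarchies, follow from (2) and Lemma 1.

In case (a), $\Psi_k(W\lambda)$ is the log moment generating function of $\eta=(I-A)r$. It is such a sum if and only if the coordinates of $\eta$ are independent. ∎

### B.2 Reversal

*Proof of Theorem 2.* Equation (3) combines (1) and (2). In a topological order of $\mathcal P^{\rm op}$, the matrix $W=I-A^\top$ is lower triangular. So is $(I-A)C_k=D_kW^{-1}$.

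For the converse, number the tasks in the order of a given hierarchy. Consider all matrices $C^{-1}C'$, where $C,C'$ are any two transfer matrices in part 1, or two transfer matrices at the same score in $O$ in part 2. Each is lower triangular, since it equals $(HC)^{-1}(HC')$ for the appropriate $H$. Each therefore preserves $E_S=\operatorname{span}\{e_b:b\in S\}$ for every final segment $S$ of the order.

By (2), $C^{-1}C'=W\operatorname{diag}(D_b'/D_b)W^{-1}$. These matrices have the common eigenvectors
$$v_b=We_b=e_b-\sum_{j\to b}A_{bj}e_j.$$
Group the tasks into classes whose eigenvalues agree for all of the matrices. By assumption, no edge lies inside a class. The joint eigenspace of a class $B$ is $V_B=\operatorname{span}\{v_b:b\in B\}$, and invariance gives $E_S=\bigoplus_B(E_S\cap V_B)$.

Since $B$ contains no edge, the vector $\sum_{b\in B}\beta_bv_b$ has coordinate $\beta_b$ at each $b\in B$. Hence
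$$E_S\cap V_B\subseteq\operatorname{span}\{v_b:b\in B\cap S\}.$$
The dimensions on both sides sum to $|S|$, so all these inclusions are equalities. Thus $v_b\in E_S$ for every $b\in S$, and $S$ contains all prerequisites of $b$. Taking $S$ to start at $b$ finishes the proof. ∎

### B.3 Exact and Inexact Fits

*Proof of Theorem 3.* Write $C_k=C(\theta_k)$, where $\theta_k$ lists the varying parameters. Suppose an exact fit uses permutation matrices $P$ and $Q$ for base models $k\ne l$. Then $HC_kP$ and $HC_lQ$ are lower triangular, and so is
$$P^\top C(\theta_k)^{-1}C(\theta_l)\,Q.$$
Its entries are rational functions of $(\theta_k,\theta_l)$. For each $(P,Q)$, triangularity therefore holds either identically or on a null set. Discard these finitely many null sets.

Now triangularity holds identically. Setting $\theta_k=\theta_l$ shows that $P^\top Q$ is a lower triangular permutation matrix, so $P=Q$. This proves part 2.

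Number the tasks in this common order and fix $\theta'$. Then $C(\theta')^{-1}C(\theta)$ is lower triangular for every $\theta$. By Lemma 1, all $C(\theta)$ have the same factor $\tilde W$. Thus $\tilde W^{-1}C(\theta)^{-1}\tilde W^{-\top}$ is diagonal for every $\theta$.

Suppose an edge weight $a=A_{ij}$ varies. We have $C^{-1}=\sum_bv_bv_b^\top/D_b$, where only $v_i=v-ae_j$ depends on $a$. The vector $v$ has $i$-th coordinate 1, so it is not parallel to $e_j$. Put $f=\tilde W^{-1}e_j$ and $g=\tilde W^{-1}v$. The coefficients of $a^2$ and $a$ show that $ff^\top$ and $fg^\top+gf^\top$ are diagonal. The first fact makes $f$ a multiple of a coordinate vector. The second then makes $g$ parallel to $f$, a contradiction.

If no edge weight varies, Theorem 2 supplies an exact fit. This proves part 1. Under the assumption of part 3, each ratio $D_{k,i}/D_{k,j}$ along an edge almost surely differs between two base models. Part 3 then follows from part 2 and Theorem 2. ∎

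*Proof of Proposition 1.* Put $\Sigma=\Lambda_kC_k\Lambda_k$, and let $F_t$ be the span of the first $t$ rows of $H\Lambda_k^{-1}$. As $\hat B_k$ varies, row $i$ of $J$ ranges independently over a dense subset of $\Sigma F_i$. Therefore
$$d\,\inf_{\hat B_k}\alpha_k=\sum_i\operatorname{dist}(e_i,\Sigma F_i)^2.$$
Let $\sigma_t$ be the sine of the largest principal angle between $\Sigma F_t$ and $E_t=\operatorname{span}\{e_1,\dots,e_t\}$. The two spaces have equal dimension, and the $F_t$ are nested. Hence
$$\operatorname{dist}(e_t,\Sigma F_t)^2\le\sigma_t^2\le\sum_{i\le t}\operatorname{dist}(e_i,\Sigma F_i)^2.$$
Maximizing over nonzero $f\in F_t$ and $g\perp E_t$, we also have
$$\sigma_t=\max\frac{g^\top\Sigma f}{\|g\|\,\|\Sigma f\|},\qquad \rho_t=\max\frac{g^\top\Sigma f}{\sqrt{(g^\top\Sigma g)(f^\top\Sigma f)}}.$$
The ratio of the two denominators lies in $[\kappa^{-1/2},\kappa^{1/2}]$. So $\kappa^{-1}\sigma_t^2\le\rho_t^2\le\kappa\sigma_t^2$, and both bounds follow. ∎

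### B.4 Identification for General Graphs

*Proof of Theorem 4.* In this proof, arrows refer to $\mathcal G=\mathcal P^{\rm op}$. Thus, for $l\neq i$, we have $W_{il}\ne0$ exactly when $l\to i$. Let $\overline{\rm pa}(i)$ consist of $i$ and its parents. The triangle assumption says that $W_{il}\ne W_{ij}W_{jl}$ whenever $l\to j\to i$ and $l\to i$.

An explanation has $H_s=NH'$ with $N$ invertible. Put $X(t)=W\operatorname{diag}(t)N$. Then
$$X(t_k)=\operatorname{diag}(\mu_k)\,W'\operatorname{diag}(t_k')\tag{7}$$
for vectors $\mu_k$ with nonzero entries.

**Step 1: the graph.** Since $K\ge d$, we may assume that the $t_k$ span $\mathbb R^d$. Take the span of row $i$ of (7) over $k$. It shows that the rows $N_j$ with $j\in\overline{\rm pa}(i)$ span the coordinate subspace indexed by $\overline{\rm pa}'(i)$. Hence
$$N_{jl}\ne0\ \text{ and }\ j\in\overline{\rm pa}(i)\quad\Longrightarrow\quad l\in\overline{\rm pa}'(i).$$
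Taking $i=j$ shows that $N$ is triangular in a topological order of the alternative graph. Its diagonal is therefore nonzero. Taking $l=j$ now gives $\overline{\rm pa}(i)\subseteq\overline{\rm pa}'(i)$, and equality follows by dimension.

So the graphs agree. Moreover, if $N_{jl}\ne0$ with $l\ne j$, then $l$ is a parent of $j$ and of all children of $j$. Rescale the skills $s'$ so that $N$ has unit diagonal.

**Step 2: cycle ratios are constant.** Let $\Gamma$ be the bipartite graph that joins row $i$ to column $l$ when $W_{il}\ne0$. For a cycle with edges $(i_a,l_a)$ and $(i_{a+1},l_a)$, indexed cyclically, define
$$f_N(t)=\prod_a\frac{X_{i_al_a}(t)}{X_{i_{a+1}l_a}(t)}.$$
Row and column scalings cancel in this product. So (7) gives $f_N(t_1)=\dots=f_N(t_K)$.

The unit matrices $N$ supported on $\mathcal G$ form an $m$-dimensional family. Consider the semialgebraic set of $(N,t_1,\dots,t_K)$ for which these equalities hold but $f_N$ is nonconstant. Given $N$ and $t_1$, each remaining $t_k$ lies on a hypersurface. So the set has dimension at most
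$$m+d+(K-1)(d-1)<Kd.$$
Its projection to $(t_1,\dots,t_K)$ is null. Outside finitely many such null sets, $f_N$ is constant for every cycle and every explanation.

**Step 3: unique factorization.** For an edge $(i,l)$ of $\Gamma$, the linear form $X_{il}(t)=\sum_jW_{ij}N_{jl}t_j$ contains $t_l$ with coefficient $W_{il}\neq 0$. Its other variables belong to children of $l$. Hence the form determines $l$, as its earliest variable in a topological order.

Since $f_N$ is constant, its numerator and denominator have the same linear factors up to scale. The columns of a cycle are distinct, so $X_{i_al_a}$ is proportional to $X_{i_{a+1}l_a}$. Now suppose that $N_{jl}\ne0$ with $l\ne j$. Comparing the coefficients of $t_j$ and $t_l$ gives
$$\frac{W_{ij}}{W_{il}}=\frac{W_{i'j}}{W_{i'l}}\quad\text{whenever $(i,l)$ and $(i',l)$ lie on a common cycle of }\Gamma.\tag{8}$$

If $j$ has a child $i$, then rows $j,i$ and columns $l,j$ form a cycle. Equation (8) gives $W_{il}=W_{ij}W_{jl}$, which is excluded. So $j$ is a sink of $\mathcal G$, that is, a task without prerequisites.

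Contracting the edges $(b,b)$ of $\Gamma$ gives the undirected graph underlying $\mathcal G$. So if $l\to j$ is not a bridge, some cycle of $\Gamma$ contains $(j,l)$ and an edge $(i',l)$ with $i'\ne j$. Since $j$ is a sink, $W_{i'j}=0$. Then (8) reads $1/W_{jl}=0$, which is impossible.

Thus $N=I-N_0$, where $N_0$ is supported on bridges into sinks. We have $N_0^2=0$, so $s'=(I+N_0)s$, as claimed.

**Step 4: the ambiguity occurs.** Take any small $N_0$ with this support. Column $j$ of $W$ equals $e_j$ when $j$ is a sink. So $X(t_k)$ differs from $W\operatorname{diag}(t_k)$ only in the bridge entries $(j,l)$, each by a factor $\xi>0$ close to 1.

Delete one such bridge from $\Gamma$, and consider the component containing row $j$. Multiplying its rows by $\xi$ and its columns by $1/\xi$ multiplies the entry $(j,l)$ by $\xi$ and changes nothing else. Doing this for each bridge gives (7) with $W'=W$. The vectors $t_k'$ are close to $t_k$, so they still span $\mathbb R^d$. ∎

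### B.5 Complete Graphs

*Proof of Theorem 5.* Number the tasks so that $W$ is lower triangular. Almost all parameters satisfy the following conditions.

- The entries $T_{i+1,i}$ are nonzero, and $T_{i+2,i}/(T_{i+2,i+1}T_{i+1,i})\notin\{0,1\}$.
- For each $i\le d-2$, the vectors $(1,p_k,q_k,p_kq_k)$ span $\mathbb R^4$, where $p_k=D_{k,i+1}/D_{k,i}$ and $q_k=D_{k,i+2}/D_{k,i+1}$.
- No ratio $D_{k,i}/D_{k,j}$ with $i\ne j$ is constant in $k$.

Fix an exact fit, with factors $z$ and matrices $U_k$. The skills of any explanation form a linear hierarchy. By Theorem 2, its order is $1,\dots,d$. After rescaling, each explanation therefore gives a decomposition (5) with $z=Ns'$. It suffices to show that the $U_k$ determine $N$. Put $V_k=D_kTD_k^{-1}$.

Consider three consecutive indices. Their block of (5) is an instance of (5) with $d=3$. The entries $a_k$ and $b_k$ are nonconstant affine functions of the true $p_k$ and $q_k$. So the subdiagonal of $T$ is nonzero in every decomposition, and (6) applies. The vectors $(1,a_k,b_k,a_kb_k)$ span $\mathbb R^4$, so (6) determines $\gamma$, $(1-\gamma)b_0$ and $\gamma a_0$. Since $\gamma\ne0,1$, it determines $a_0$ and $b_0$. Thus the subdiagonals of $N$ and of each $V_k$ are known.

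Proceed by induction on $i-j\ge2$. We have
$$(U_k)_{ij}-\sum_{j<l<i}N_{il}(V_k)_{lj}=N_{ij}+\tau_{ij}\prod_{l=j}^{i-1}(V_k)_{l+1,l},\qquad \tau_{ij}=\frac{T_{ij}}{\prod_{l=j}^{i-1}T_{l+1,l}}.$$
The left side and the product over $l$ are known. The product is a nonzero multiple of the true $D_{k,i}/D_{k,j}$, so it is nonconstant in $k$. These equations determine $N_{ij}$ and $\tau_{ij}$, and hence $(V_k)_{ij}$.

For $d=K=3$, the linear system (6) has a line of solutions for its four coefficients. Near the true solution, $\gamma\ne0,1$ and the sign conditions persist, so each point gives an explanation. Since $N$ determines $\gamma$ through (6), distinct points give distinct $N$. The resulting skills are not rescalings of each other. ∎

*Proof of Theorem 6.* Let $n=d(d-1)/2$. In (5), we may normalize $D_1=I$ and the first entry of each $D_k$ to 1. This leaves $2n+(K-1)(d-1)$ parameters. That number is less than $Kn$ exactly when $(d-2)(K-2)>2$, and then the image has measure zero. It remains to treat the other cases.

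**Case $d=2$.** Choose $N_{21}$ below every $(U_k)_{21}$, take $T_{21}=1$, and solve for the $D_k$.

**Case $K=2$.** Take $D_1=I$ and any $D_2$ with distinct positive entries. The matrix $U_1^{-1}U_2D_2$ is lower triangular with diagonal $D_2$. It therefore equals $T^{-1}D_2T$ for a unit lower triangular $T$. Put $N=U_1T^{-1}$.

**Cases $(d,K)=(3,4)$ and $(3,3)$.** Linear independence, $\gamma\ne0,1$ and the strict sign conditions for (6) are open conditions. Section 4 exhibits a point satisfying them with $K=4$. Dropping one base model gives $K=3$.

**Case $(d,K)=(4,3)$.** We show that the differential of (5) is onto at one point. Take $N=I$ and $D_k=\operatorname{diag}(1,k,k^2,k^3)$. Let $T$ have ones on its diagonal, on its subdiagonal and at $(4,1)$, and zeros elsewhere.

Varying $D_k$ moves the subdiagonal of $U_k$ freely. It fixes the entries $(3,1)$ and $(4,2)$, and moves $(4,1)$ by $k^2$ times the sum of the subdiagonal changes. So it suffices to obtain arbitrary values, for $k=1,2,3$, of
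$$\big(\dot U_{31},\ \ \dot U_{42},\ \ \dot U_{41}-k^2(\dot U_{21}+\dot U_{32}+\dot U_{43})\big).$$
Vary $N$ by $(\xi_{ij})$, and vary $T_{31},T_{42},T_{41}$ by $\zeta_{31},\zeta_{42},\zeta_{41}$. The three quantities become
$$\xi_{31}+k\xi_{32}+k^2\zeta_{31},\qquad \xi_{42}+k\xi_{43}+k^2\zeta_{42},$$
$$\xi_{41}+k\xi_{42}-k^2(\xi_{21}+\xi_{32}+\xi_{43})+k^3\zeta_{41}.$$
The first two are arbitrary, because $1,k,k^2$ are independent on $\{1,2,3\}$. The unused variables $\xi_{41},\xi_{21},\zeta_{41}$ then make the third arbitrary, because $1,k^2,k^3$ are also independent there, with determinant 22. The image therefore contains an open set. ∎
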